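# Which Phase Portraits Fit the Same Data? Nearly Constant Covariances and Spare Latent Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear state space models of neural recordings are interpreted by switching off the transition noise and examining the flow that remains. Smoothed Variational Objectives (Moretti et al., 2019) plot and score this flow while allowing two liberties: a covariance that may differ slightly from a constant, and an adjustable latent dimension. We determine, in the diffusion limit, which flows each liberty makes exactly compatible with a given law of the data. In dimension two or more, an arbitrarily small covariance tolerance admits every vector field with nowhere dense zeros, up to a smooth conjugacy uniformly close to the identity. In dimension one, motion can only be slowed down. For a generic compactly supported change of field, tolerance $\alpha$ requires a drift whose Lipschitz constant has order exactly $1/\alpha$. With constant covariance and an unchanged decoder, $n$ spare dimensions display a field on an attracting invariant graph if and only if it differs from the true drift by a gradient plus $n$ terms of the form $p\nabla\varphi$. One spare dimension therefore yields every planar portrait, and exactly two are needed to make an isotropic Ornstein–Uhlenbeck process display the Lorenz system.

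## 1 Introduction

A latent dynamical model of a neuron is often valued for its picture. A stable equilibrium is read as a resting state, and a limit cycle as repetitive firing. These features belong to the noise-free flow, whereas the recordings come from the noisy system. It is therefore natural to ask how much of the picture the recordings determine.

Smoothed Variational Objectives (SVO; Moretti et al., 2019) give this question a precise form. That work compares a learned phase portrait with the FitzHugh–Nagumo system and ranks models by $R_k^2$, a score computed from noise-free predictions. It also introduces the Locally Linear Covariance Matrix (LLCM), a state-dependent covariance $\mathbb C+\alpha\Sigma(z)$ kept within about $0.1$ of a constant, and it treats the latent dimension as a quantity to be tuned. With identity covariance and an injective decoder, the dynamics are identifiable up to an isometry (Hasan et al., 2022). One might expect a small $\alpha$, or one dimension too many, to disturb this conclusion only slightly.

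We make three contributions. First, we characterize the vector fields that remain compatible with the data as the covariance tolerance tends to zero. In dimension at least two, nearly all of them do. Second, we show that a Lipschitz bound on the drift restores stability, and we find the sharp relation between that bound and the tolerance. Third, we find the exact number of spare dimensions that a constant-covariance model needs in order to display a prescribed field. Every construction preserves the law of the observations exactly, so no amount of data separates the models by likelihood.

Section 2 discusses earlier work. Section 3 sets up the models and states the results. Section 4 applies them to the benchmark systems and the score used for SVO, and Section 5 concludes. Proofs are in the Appendix.

## 2 Related Work

One line of work establishes identifiability. Hasan et al. (2022) observe that a latent diffusion can be recovered only up to a change of coordinates, and prove that an identity covariance reduces this freedom to isometries. They justify that normalization through the reducibility criterion of Aït-Sahalia (2008). Wang et al. (2026) obtain identifiability from two regimes of additive noise. For static representations, Buchholz & Schölkopf (2024) show that approximate isometry gives approximate identifiability. Our coordinate changes are arbitrarily close to isometries, yet they alter the dynamics completely.

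A second line concerns transformations of diffusions. It is classical that the Itô drift does not transform as a vector field (Graham, 1977). Zvonkin (1974) removes a drift by solving a Kolmogorov equation for new coordinates, and we use that device. Such coordinates are generally far from isometric and need not be invertible. Our additional step is to conjugate the desired field so that its local averages equal the true drift. Small-scale oscillation plays a role here like its role in the embedding theorem of Nash (1954).

A third line concerns redundant states. For linear Gaussian systems these are described by stochastic realization theory (Lindquist & Picci, 2015). Rogers & Pitman (1981) give an intertwining criterion for a function of a Markov process to be Markov. Pal & Shkolnikov (2013) construct intertwined diffusions by adding the logarithmic gradient of a kernel to the drift, and our construction has that form. We show that a gradient structure is forced even without an intertwining assumption, using commutators in the spirit of the estimation algebra of Brockett & Clark (1980), and we determine the resulting noise-free dynamics. We know of no earlier characterization of the attainable portraits under either liberty.

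## 3 Methods

### 3.1 Preliminaries

#### 3.1.1 State space models and their diffusion limit

The SVO model has Gaussian transitions with mean $\psi(z)$ and Gaussian emissions with mean $\upsilon(z)$. For a time step $\delta$, write $\psi(z)=z+\delta b(z)$ and let the transition covariance be $\delta Q(z)$. As $\delta\to0$ the chain converges to

$$dz_t=b(z_t)\,dt+Q(z_t)^{1/2}dW_t,\qquad x_t\mid z_t\sim\mathcal N(\upsilon(z_t),\Gamma), \tag{1}$$

and the iterates of $\psi$ converge to the flow of $b$. All our statements concern this limit. Coefficients and diffeomorphisms are $C^\infty$, the covariance $Q$ is positive definite, and the diffusions do not explode. We fix $\Gamma$ and place no parametric restriction on the coefficients or the initial law. Two models are *equivalent* if their observations have the same law at every finite set of times.

The data come from a *reference model* on $\mathbb R^d$ with drift $b$ and constant covariance. After a linear change of variables that covariance is $I$, and the generator is $\mathcal A=\frac12\Delta+b\cdot\nabla$.

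#### 3.1.2 Relabellings

Let $h$ be a diffeomorphism of $\mathbb R^d$. By Itô's formula, $h(z_t)$ is a diffusion whose drift $B$ and covariance $Q$ satisfy

$$B\circ h=\mathcal Ah,\qquad Q\circ h=Dh\,Dh^\top. \tag{2}$$

With decoder $\upsilon\circ h^{-1}$ and the transported initial law, this model is equivalent to the reference. We call it a *relabelling*. In the original coordinates, its noise-free trajectories follow the field

$$w_h=(Dh)^{-1}(B\circ h)=b+\tfrac12(Dh)^{-1}\Delta h. \tag{3}$$

If the decoders are proper embeddings, every equivalent model is a relabelling. Indeed, dividing characteristic functions removes the emission noise. The latent laws have full support, so the two decoders have the same image and differ by a diffeomorphism. Finally, the law of a nondegenerate diffusion determines its coefficients.

### 3.2 Nearly constant covariances

The LLCM constraint, Eq. (32) of Moretti et al. (2019), asks that $Q$ stay uniformly close to a constant. Let $v$ be a smooth vector field. We say that a pair of diffeomorphisms $(h,\Theta)$ *realizes $v$ with tolerance $\alpha$* if

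$$\sup\|Q-I\|\le\alpha,\qquad \sup_z|\Theta(z)-z|\le\alpha,\qquad w_h=(D\Theta)^{-1}(v\circ\Theta). \tag{4}$$

Writing $\Phi^v_t$ for the flow of $v$, the last condition says that the decoded noise-free trajectory from $h(z)$ is exactly

$$t\mapsto \upsilon\big(\Theta^{-1}\circ\Phi^v_t\circ\Theta(z)\big). \tag{5}$$

The relabelled model thus has the equilibria, cycles, periods and attractors of $v$. Each trajectory of $w_h$ stays within $\alpha$ of a trajectory of $v$ for its whole lifetime. We call $v$ *attainable* if it can be realized with every tolerance $\alpha>0$.

**Proposition 1.** *For $d\ge2$, a smooth field $v$ is attainable if and only if $b$ vanishes on the interior of $\{v=0\}$. For $d=1$, it is attainable if and only if this condition holds and $v(b-v)\ge0$ everywhere. For attainable $v$ and any $\theta\in(0,1)$, the norms of $Dh-I$ and $Q-I$ in the Hölder space $C^\theta(\mathbb R^d)$ can also be made arbitrarily small.*

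The proof is in Appendix A. In each cell of a fine grid, we rotate a thin bundle of trajectories of $v$ and inflate it until the spatial average of the field equals $b$. The noisy state explores the whole cell and responds to this average, while noise-free trajectories continue to follow $v$. On a line there is no room to rotate.

The Hölder range is sharp. Let $\mathsf G^i_{jk}$ be the Christoffel symbols of the metric $Q^{-1}$. Since $h$ is an isometry from the Euclidean metric to this one,

$$\Big(B^i+\tfrac12\sum_{j,k}Q^{jk}\mathsf G^i_{jk}\Big)\circ h=(Dh\,b)^i. \tag{6}$$

Hence $|w_h-b|\le C_d\operatorname{Lip}(Q)$ whenever $\|Q-I\|\le1/2$. The left side of (6) is the classical covariant drift, and its portrait is the same for all relabellings.

### 3.3 The price of a small tolerance

The drifts in Proposition 1 oscillate rapidly. The next result determines how rapidly they must do so. Let $L_v(\alpha)$ be the infimum of $\operatorname{Lip}(B)$ over all pairs that realize $v$ with tolerance $\alpha$.

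**Proposition 2.** *Assume that $b$ is globally Lipschitz.*

*(a) There are constants $\alpha_d,C_d>0$, depending only on $d$, such that every relabelling with $\sup\|Q-I\|\le\alpha\le\alpha_d$ satisfies*

$$|w_h(z)-b(z)|^2\le C_d\,\alpha\,\big(\operatorname{Lip}(B)+\operatorname{Lip}(b)+|b(z)|^2\big)\quad\text{for all }z. \tag{7}$$

*(b) Let $d\ge2$. Suppose that $v-b$ is compactly supported and not identically zero, and that $Dv$ is invertible at every zero of $v$. Then there are $c,C>0$ such that, for all small $\alpha$,*

$$c/\alpha\le L_v(\alpha)\le C/\alpha. \tag{8}$$

The proof is in Appendix B. The quantity that protects a phase portrait is therefore the product of the covariance tolerance and the Lipschitz constant of the learned drift.

### 3.4 Spare latent dimensions

We now keep the covariance exactly constant and leave the decoder unchanged. Call a function *tame* if it and all its derivatives grow at most polynomially. Call a model tame if its drift is tame and all moments of its state are bounded on bounded time intervals. In this section the reference model is tame.

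An *$n$-expansion* is a tame model on $\mathbb R^d\times\mathbb R^n$,

$$dz_t=\big(b(z_t)+\beta(z_t,u_t)\big)dt+dW_t,\qquad du_t=\gamma(z_t,u_t)\,dt+dW'_t, \tag{9}$$

whose component $(z_t)$ has the law of the reference process. Here $W$ and $W'$ are independent. With decoder $\upsilon(z)$, an expansion is equivalent to the reference. Allowing another constant positive definite covariance adds nothing, since its $z$-block must be $I$ and we can replace $u$ by a linear function of $(z,u)$.

Fix a closed ball $\mathcal B\subset\mathbb R^d$. An expansion *displays $v$* if, for some smooth $\varphi:\mathbb R^d\to\mathbb R^n$, its drift at $(z,\varphi(z))$ equals $(v(z),D\varphi(z)v(z))$ for all $z\in\mathcal B$. Over $\mathcal B$, noise-free trajectories then stay on the graph of $\varphi$ and obey $\dot z=v(z)$ exactly. The graph *attracts at rate $\lambda$* if $s=u-\varphi(z)$ satisfies $s\cdot\dot s\le-\lambda|s|^2$ for $z\in\mathcal B$ and all small $s$.

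**Proposition 3.** *Let $n\ge1$. Some $n$-expansion displays $v$ if and only if there are smooth functions $S,p_1,\dots,p_n,\varphi_1,\dots,\varphi_n$ on $\mathbb R^d$ such that*

$$v-b=\nabla S+\sum_{i=1}^n p_i\nabla\varphi_i\quad\text{on }\mathcal B. \tag{10}$$

*In that case the graph can be made to attract at any prescribed rate.*

The proof is in Appendix C. Eq. (10) is known in fluid mechanics as a Clebsch representation (see Yoshida, 2009). It always exists with $d-1$ terms: put $\omega=v-b$, choose $S$ with $\partial_dS=\omega_d$, and take $\varphi_i=z_i$. On the other hand, each term contributes a matrix of rank at most two to $D\omega-D\omega^\top$. If $v\not\equiv b$ on $\mathcal B$, the least number $n_*$ of spare dimensions therefore satisfies

$$\max\Big\{1,\ \tfrac12\max_{\mathcal B}\operatorname{rank}(D\omega-D\omega^\top)\Big\}\le n_*\le\max\{1,\ d-1\}. \tag{11}$$

## 4 Examples

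These examples are consequences of the propositions and involve no numerical experiments.

### 4.1 FitzHugh–Nagumo

Let $b$ be the FitzHugh–Nagumo drift, with additive noise and a Gaussian initial law. The model is tame because $b$ is polynomial and $z\cdot b(z)\le C(1+|z|^2)$.

By Proposition 1, for every tolerance there is an equivalent two-dimensional LLCM model whose portrait is a single global sink ($v=-z$). There is another in which time runs backwards ($v=-b$), so that stable cycles become unstable. Conversely, data from the Ornstein–Uhlenbeck process $b=-z$ are fitted exactly by an LLCM model smoothly conjugate to FitzHugh–Nagumo. By (11), a constant-covariance model with three latent dimensions displays each of these fields on any given ball.

### 4.2 Lorenz attractor

Let $b=-z$ on $\mathbb R^3$, and let

$$v=\big(10(z_2-z_1),\ z_1(28-z_3)-z_2,\ z_1z_2-\tfrac83z_3\big).$$

Proposition 1 gives an equivalent three-dimensional LLCM model whose noise-free flow is smoothly conjugate to the Lorenz flow.

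For expansions, take a ball containing $z_*=(0,0,18)$ in its interior. The field $\operatorname{curl}(v-b)=(2z_1,-z_2,18-z_3)$ vanishes at $z_*$ and has invertible Jacobian. If (10) held with $n=1$, this field would equal $\nabla p\times\nabla\varphi$, and so would be orthogonal to both gradients. Differentiating the two orthogonality relations at $z_*$ gives $\nabla p(z_*)=\nabla\varphi(z_*)=0$. The cross product would then vanish to second order, which is a contradiction. Hence $n_*=2$, although the rank bound in (11) gives only one.

### 4.3 The $k$-step score

Fix a data set and state estimates $\hat z_t$, and use the corresponding estimates $h(\hat z_t)$ in a relabelled model. Let $v$ be attainable, with a flow that exists up to the prediction horizon. By (5), the predictions converge as $\alpha\to0$ to those obtained by propagating $\hat z_t$ with $v$. Thus every $R_k^2$ curve produced by such a field is a limit of curves of LLCM models that all have the same likelihood.

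## 5 Conclusion

We have characterized the phase portraits that a nearly constant covariance, or a given number of spare dimensions, makes compatible with the same observations. The first ambiguity can be limited by bounding $\alpha\operatorname{Lip}(B)$, or removed by reporting the covariant drift (6). The second persists with constant covariance and is governed by (10). These results concern exact equivalence in the diffusion limit. They do not say which equivalent model a particular network or optimizer selects. The corresponding characterization at a fixed time step remains open.

## Appendix

### A. Proof of Proposition 1

**1. Necessity.** Put $g=Dh^\top Dh$. It has the same eigenvalues as $Q\circ h$, so $\|g-I\|\le\alpha$. The product rule gives $\partial_ih\cdot\Delta h=\sum_j\partial_jg_{ij}-\frac12\partial_i\operatorname{tr}g$. Therefore

$$2g(w_h-b)=Dh^\top\Delta h=\operatorname{div}E,\qquad E=(g-I)-\tfrac12\operatorname{tr}(g-I)\,I, \tag{12}$$

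and $\|E\|\le C_d\alpha$.

Suppose $v$ is attainable and vanishes on an open set. On any compact subset, $w_h=0$ once $\alpha$ is small. By (12), $gb\to0$ in distributions on the open set as $\alpha\to0$. Since $g\to I$ uniformly, $b$ vanishes there.

For $d=1$, Eq. (3) reads $w_h-b=\frac12(\log|h'|)'$, so $\int_Kw_h\to\int_Kb$ for every compact interval $K$. Suppose $v>0$ on $K$. The map $\Theta$ is increasing, so $w_h>0$ on $K$ for small $\alpha$, and $\int_K1/w_h=\int_{\Theta(K)}1/v$. Cauchy–Schwarz gives, in the limit,

$$|K|^2\le\int_Kb\,\int_K\frac1v.$$

Shrinking $K$ to a point yields $b\ge v$. The case $v<0$ is symmetric.

**2. Construction in one cell.** Let $\square=[-\frac12,\frac12]^d$.

**Lemma 1.** *Let $e,c\in\mathbb R^d$ with $e\ne0$. If $d=1$, assume $e(c-e)\ge0$. There is a diffeomorphism $\Xi$ of $\square$, equal to the identity near the boundary, such that $J=(D\Xi)^{-1}$ is even, $\int_\square J(s)e\,ds=c$, and*

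$$|Je|\le C_d(|e|+|c|),\qquad \|J\|\,|\Xi|\le C_d,\qquad \|DJ\|+\|J\|\,\|J^{-1}\|\le C_d\Big(1+\frac{|c|}{|e|}\Big). \tag{13}$$

*Proof.* Fix a smooth nonincreasing function $\zeta$ equal to $1$ on $[0,\frac18]$ and to $0$ on $[\frac14,\infty)$. For $m\ge0$ put $r=|s|$, $q=1+m\zeta(r)$ and $P_m(s)=s/q$. Since $(r/q)'=(q-rq')/q^2>0$, this is a diffeomorphism. With $\hat s=s/r$,

$$J_m:=(DP_m)^{-1}=q\,(I-\hat s\hat s^\top)+\frac{q^2}{q-rq'}\,\hat s\hat s^\top.$$

Because $q'\le0$, we have $0\prec J_m\preceq qI$ and $\|J_m\|\|J_m^{-1}\|\le1+Cm$. The radial derivative of $q^2/(q-rq')$ is at most $2|q'|+r|q''|$ in absolute value, and the two coefficients in $J_m$ differ by at most $r|q'|$. Hence $\|DJ_m\|\le Cm$.

By symmetry, $\int_\square J_m=(1+\mu(m))I$, where $\mu$ is continuous and $\mu(0)=0$. Since $J_m=(1+m)I$ for $r\le\frac18$, we have $1+m\le C(1+\mu(m))$. We can therefore choose $m$ with

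$$\mu(m)=|c-e|/|e|,\qquad 1+m\le C(1+|c|/|e|).$$

Choose an antisymmetric matrix $A$ with $\|A\|\le\pi$ such that $R=\exp A$ satisfies $\mu(m)Re=c-e$. If $d=1$, our hypothesis allows $A=0$. Fix a smooth function $\zeta_1$ equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac25,\infty)$, and set $V(s)=\exp(-\zeta_1(r)A)s$. This map rotates each sphere about the origin, so it preserves volume. It is the identity near $\partial\square$, and hence

$$\int_\square(DV)^{-1}=\int_\square D(V^{-1})=I.$$

Take $\Xi=V\circ P_m$. This map is odd, so $J$ is even. For $r\le\frac14$ we have $J=J_mR$ and $(DV)^{-1}=R$. Elsewhere $J=(DV)^{-1}$. Thus $\int_\square J=I+\mu(m)R$, which sends $e$ to $c$. The bounds (13) follow from those on $J_m$ and from $|\Xi(s)|=r/q$. $\square$

**3. Tiling a cube.** Divide a cube $U$ into cells of side $\ell\le1$. In the cell with center $a$, apply Lemma 1 with $e=v(a)$ and $c=b(a)$, or take $\Xi=\mathrm{id}$ if both vectors vanish. Step 5 ensures that one of these cases applies. Define

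$$\Theta(a+\ell s)=a+\ell\,\Xi(s),\qquad w=(D\Theta)^{-1}(v\circ\Theta),\qquad f=2(w-b).$$

Then $w(a+\ell s)=J(s)\,v(a+\ell\,\Xi(s))$, and the second bound in (13) gives

$$f(a+\ell s)=f_a(s)+O(\ell),\qquad f_a(s)=2\big(J(s)v(a)-b(a)\big). \tag{14}$$

Each $f_a$ is even and has mean zero, and these functions are uniformly bounded. Here and in Step 4, constants depend only on $U$, the Hölder exponents, and the $C^1$ norms of $v$ and $b$ on $U$. In particular, they do not deteriorate when $v(a)$ is small.

**4. A potential estimate.** Let $\mathcal K(z)=z/(|\mathbb S^{d-1}||z|^d)$ be the gradient of the fundamental solution of $\Delta$. For a bounded matrix field $G$, put

$$(T_UG)(z)=\int_U G(z')f(z')\,\mathcal K(z-z')^\top dz'.$$

This is the Jacobian of a map whose Laplacian is $Gf\mathbf 1_U$. For every $\theta'\in(0,1)$, the standard kernel bounds

$$\int_U|\mathcal K(z-z')|\,dz'\le C,\qquad \int_U|\mathcal K(z-z')-\mathcal K(\bar z-z')|\,dz'\le C|z-\bar z|^{\theta'}$$

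give

$$\|T_UG\|_{C^{\theta'}}\le C\|G\|_\infty. \tag{15}$$

We claim that, with $[G]_\theta$ the Hölder seminorm,

$$\|T_UG\|_\infty\le C\big(\ell\|G\|_\infty+\ell^\theta[G]_\theta\big). \tag{16}$$

By (14), replacing $Gf$ with $G(a)f_a$ in each cell causes an error of this size. Cells with $|z-a|\le2\sqrt d\,\ell$ contribute at most $C\|G\|_\infty\int_{|z'|\le C\ell}|\mathcal K|\le C\ell\|G\|_\infty$. In any other cell, the zeroth and first moments of $f_a$ vanish, so Taylor's theorem bounds the contribution by $C\|G\|_\infty\ell^{d+2}|z-a|^{-d-1}$. These terms sum to at most $C\ell\|G\|_\infty$, which proves (16).

Interpolating between (16) and (15), with $\theta<\theta'<1$, shows that the operator norm of $T_U$ on $C^\theta(\mathbb R^d)$ tends to zero as $\ell\to0$.

**5. Solving for the relabelling.** The set $\{v\ne0\}\cup\operatorname{int}\{v=0\}$ is open and dense. By Baire's theorem it contains $o+\mathbb Q^d$ for some $o$. Tile $\mathbb R^d$ by unit cubes $U_1,U_2,\dots$ centered on $o+\mathbb Z^d$. For any subdivision into equal cells, all cell centers lie in $o+\mathbb Q^d$. The hypotheses of the proposition then make Step 3 applicable.

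Fix $\eta\in(0,\frac14)$. Subdivide $U_j$ so finely that its cells have diameter at most $\alpha$ and $\|T_{U_j}\|\le2^{-j}\eta$ on $C^\theta$. The resulting $\Theta$ is a diffeomorphism of $\mathbb R^d$ that moves points by at most $\alpha$, and $f$ is smooth. Put

$$T=\sum_jT_{U_j},\qquad G=\sum_{i\ge1}T^iI.$$

Then $G=T(I+G)$ and $\|G\|_{C^\theta}\le2\eta$. As a uniform limit of Jacobians, $G$ is a Jacobian. Choose $h$ with $Dh=I+G$.

Taking the divergence of $G=T(I+G)$ gives $\Delta h=Dh\,f$ in distributions, so $h$ is smooth by elliptic regularity. Since $\|Dh-I\|\le\frac12$ everywhere, $h$ is a diffeomorphism. By (3), $w_h=b+f/2=w$. Finally, (2) gives $\|Q-I\|_{C^\theta}\le C\eta$, and $\eta$ is arbitrary. $\square$

### B. Proof of Proposition 2

We use the interior Schauder estimate in the following form (Gilbarg & Trudinger, 2001, Theorem 6.2). Suppose $\frac12\Delta H+DH\,a=F$ on the unit ball, and that $|H|$, $|a|$, $|F|$, $\operatorname{Lip}(a)$ and $\operatorname{Lip}(F)$ are at most $M$. Then $\|D^2H\|\le C(d,M)$ on the ball of radius $\frac12$.

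**1. Proof of (a).** Assume $\alpha\le\frac12$ and $\operatorname{Lip}(B)<\infty$. Fix $z$ and put

$$N^2=\operatorname{Lip}(B)+\operatorname{Lip}(b)+|b(z)|^2+|w_h(z)|^2.$$

We may assume $N>0$. Define

$$H(\xi)=N\big(h(z+\xi/N)-h(z)\big),\qquad a(\xi)=\frac{b(z+\xi/N)}N,\qquad F(\xi)=\frac{B(h(z+\xi/N))}N.$$

By (2) and $\|Dh\|\le2$, these functions satisfy the hypotheses of the Schauder estimate with $M=4$. Consequently $DH^\top\Delta H=2DH^\top(F-DH\,a)$ is $C_d$-Lipschitz on the ball of radius $\frac12$.

By (12), this field is the divergence of a matrix field of size at most $C_d\alpha$. Its average over the centered ball of radius $r\le\frac12$ is therefore at most $C_d\alpha/r$, and its value at the origin is at most $C_d(r+\alpha/r)$. Taking $r=\sqrt\alpha/2$ and undoing the scaling gives

$$|w_h(z)-b(z)|^2\le C_d\alpha N^2.$$

Insert $|w_h|^2\le2|b|^2+2|w_h-b|^2$. For small $\alpha_d$ the last term is absorbed into the left side, which proves (7).

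**2. The lower bound in (b).** Choose $z$ and $t>0$ with $\Phi^v_t(z)\ne\Phi^b_t(z)$. For any realizing pair, the trajectory of $w_h$ from $z$ is within $C\alpha$ of that of $v$ on $[0,t]$. It therefore stays in a fixed ball and, for small $\alpha$, ends a fixed positive distance from $\Phi^b_t(z)$. Grönwall's inequality bounds the supremum of $|w_h-b|$ on that ball below by a positive constant. Part (a) now gives $\operatorname{Lip}(B)\ge c/\alpha$.

**3. The upper bound in (b).** Apply Step 3 of Appendix A to one cube $U$ containing the support of $v-b$. Leave $\Theta$ equal to the identity outside $U$ and in every cell with $|v(a)|<\ell$. The zeros of $v$ are nondegenerate, so the number of such cells is bounded independently of $\ell$. They contribute at most $C\ell\|G\|_\infty$ to $\|T_UG\|_\infty$, so (15) and (16) still hold.

For small $\ell$, the operator $T=T_U$ has norm at most $\frac12$ on $C^{1/2}$. By (16), $\|TI\|_\infty\le C\ell$. By (15), $\|T^2I\|_{C^{1/2}}\le C\ell$. Hence $G=\sum_{i\ge1}T^iI$ satisfies $\|G\|_\infty\le C\ell$, and the resulting pair $(h,\Theta)$ realizes $v$ with tolerance $C\ell$.

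In a modified cell,

$$\|Dw\|\le\ell^{-1}\|DJ\|\,|v\circ\Theta|+\|J\|\,\|Dv\circ\Theta\|\,\|J^{-1}\|.$$

There $|v(a)|\ge\ell$, and thus $|v\circ\Theta|\le C|v(a)|$. The last bound in (13) gives $\|Dw\|\le C/\ell$. Elsewhere $w=v$, so this bound holds on all of $\mathbb R^d$.

We have $|f|\le C$ and $\|Df\|\le C/\ell$. Applying the Schauder estimate to $\Delta h=Dh\,f$ on balls of radius $\ell$ gives $\|D^2h\|\le C/\ell$. Outside $U$, the map $h$ is harmonic with bounded Jacobian, so $\|D^2h(z)\|\le C/|z|$ for large $|z|$. Since $|w(z)|\le C(1+|z|)$, the drift $B=(Dh\,w)\circ h^{-1}$ has Lipschitz constant at most $C/\ell$. Choosing $\ell$ comparable to a small multiple of $\alpha$ completes the proof. $\square$

### C. Proof of Proposition 3

Write $y=(z,u)$, and let $\mathcal L$ be the generator of (9). The operator $\mathcal A$ acts on the variable $z$.

**1. Necessity.** Let $\mathcal F_t$ be the filtration generated by $z$ alone. Equality in law implies that

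$$M_t=z_t-z_0-\int_0^tb(z_r)\,dr$$

is an $\mathcal F_t$-martingale. By (9), $dM=\beta\,dt+dW$.

Call a tame function $F$ *invisible* if $\mathbb E[F(y_t)\mid\mathcal F_t]=0$ for every $t>0$. Put $\mathcal D_iF=\partial_{z_i}F+\beta_iF$. We claim that $\mathcal D_iF$ is invisible whenever $F$ is invisible or constant.

Let $t'>t$, and let $X$ be bounded and $\mathcal F_t$-measurable. Then

$$0=\mathbb E\big[X\,F(y_{t'})(M^i_{t'}-M^i_t)\big]=\int_t^{t'}\mathbb E\Big[X\big\{(M^i_r-M^i_t)\,\mathcal LF(y_r)+\mathcal D_iF(y_r)\big\}\Big]dr.$$

The first equality follows by conditioning on $\mathcal F_{t'}$ if $F$ is invisible, and from the martingale property if $F$ is constant. The second is Itô's formula. Tameness makes the stochastic integrals martingales and the integrand continuous in $r$. Dividing by $t'-t$ and letting $t'\downarrow t$ gives $\mathbb E[X\mathcal D_iF(y_t)]=0$, which proves the claim.

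The commutator $[\mathcal D_i,\mathcal D_j]$ is multiplication by $\Omega_{ij}=\partial_{z_i}\beta_j-\partial_{z_j}\beta_i$. Applying it twice to the constant $1$ shows that $\Omega_{ij}^2$ is invisible, so $\mathbb E\,\Omega_{ij}(y_t)^2=0$. The law of $y_t$ has full support, and hence $\Omega_{ij}\equiv0$.

It follows that $\beta=\nabla_zU$ for a smooth function $U(z,u)$. On a graph displaying $v$,

$$v-b=\beta(z,\varphi(z))=\nabla\big[U(z,\varphi(z))\big]-\sum_i(\partial_{u_i}U)(z,\varphi(z))\,\nabla\varphi_i,$$

which has the form (10).

**2. A family of expansions.** Let $H:\mathbb R^{d+n}\to\mathbb R^n$ be smooth and compactly supported, with $1+\operatorname{div}_uH>0$. Choose a smooth positive function $\rho_0(u)$ that equals $e^{-|u|^2}$ for large $|u|$, and equals $1$ on a ball containing the $u$-projection of the support of $H$. This ball may be as large as we wish. Put

$$\rho=\rho_0+\operatorname{div}_uH,\qquad \beta=\nabla_z\log\rho,\qquad \gamma=\frac{\frac12\nabla_u\rho-\mathcal AH}{\rho}. \tag{17}$$

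The mass $Z=\int\rho\,du$ does not depend on $z$, so $\Lambda F(z)=Z^{-1}\int F\rho\,du$ defines a Markov kernel. Draw $z_0$ from the reference initial law and $u_0$ from $\rho(z_0,\cdot)/Z$. The drift $(b+\beta,\gamma)$ differs from $(b,-u)$ by a bounded field with bounded derivatives. Girsanov's theorem and Cauchy–Schwarz show that the model is nonexplosive and tame.

By (17), $\frac12\Delta_u\rho-\operatorname{div}_u(\gamma\rho)=\mathcal A\rho$. For $F\in C_c^\infty$, integration by parts in $u$ gives

$$\Lambda\mathcal LF=Z^{-1}\int\big(\rho\,\mathcal AF+\nabla_z\rho\cdot\nabla_zF+F\,\mathcal A\rho\big)\,du=\mathcal A\Lambda F.$$

Let $P_t$ and $\widetilde P_t$ be the semigroups of $\mathcal A$ and $\mathcal L$. The last identity shows that $\delta_zP_t\Lambda$ solves the forward equation of $\mathcal L$, tested against $C_c^\infty$. For a nonexplosive diffusion with smooth coefficients, this equation has a unique probability-valued solution for each initial law (Ethier & Kurtz, 1986, Chapter 4, Proposition 9.19). Therefore $P_t\Lambda=\Lambda\widetilde P_t$.

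Theorem 2 of Rogers & Pitman (1981) states that, when this relation holds for a kernel carried by the fibers of a projection, and the initial law is a mixture of that kernel, the projected process is Markov with semigroup $P_t$. So (17) defines an $n$-expansion.

**3. Prescribing the motion of $z$.** Assume (10). Cutting off outside a neighborhood of $\mathcal B$, we may take $S$, $p$ and $\varphi$ compactly supported. Multiplying $\varphi$ by a small constant and dividing $p$ by the same constant, we may also assume that $P=D\varphi D\varphi^\top$ has trace at most $1$. Write $s=u-\varphi(z)$, and take the ball where $\rho_0=1$ large enough to cover a neighborhood of the graph.

With $\zeta$ as in Lemma 1, put

$$\rho_1=\exp\big\{\zeta(|s|)\,(S(z)-p(z)\cdot s)+a(z)\eta(s)\big\}.$$

Here $\eta\ge0$ is smooth and compactly supported in $\{|s|>1\}$, and the volume of $\{\eta>0\}$ exceeds $\sup_z\int(e^{\zeta(|s|)(S-p\cdot s)}-1)\,ds$. As a function of $a$, the integral $\int(\rho_1-1)\,du$ has positive derivative and increases from a negative limit to $+\infty$. Let $a(z)$ be its zero. This function is smooth and vanishes wherever $S$ and $p$ both vanish.

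Now $\rho_1-1$ has compact support and zero integral in $u$ for each $z$. By the Poincaré lemma with compact supports and smooth parameters, it equals $\operatorname{div}_uH_1$ for some $H_1\in C_c^\infty$. With $H=H_1$, on the graph over $\mathcal B$ we have

$$\rho=e^S,\qquad \beta=\nabla S+D\varphi^\top p=v-b.$$

**4. Making the graph invariant.** Add to $H$ the term $H_0(z)\zeta(|u|/R)$, where $H_0\in C_c^\infty(\mathbb R^d;\mathbb R^n)$. For large $R$, this changes $\rho$ by $O(1/R)$ and leaves it unchanged near the graph. On the graph it changes $\gamma$ by $-e^{-S}\mathcal AH_0$.

The equation $\mathcal AH_0=F$ can be solved on $\mathcal B$ for any smooth $F$, by solving the Dirichlet problem on a larger ball and cutting off. Choose $H_0$ so that $\gamma=D\varphi\,v$ on the graph over $\mathcal B$. Then take $R$ large enough to preserve $1+\operatorname{div}_uH>0$. The expansion now displays $v$.

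**5. Making the graph attract.** Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ near $\mathcal B$, and add to $H$ the term

$$H_2=-\kappa\,\chi(z)\,\zeta(|s|/\epsilon)\,|s|^2s.$$

It vanishes to third order on the graph, so the drift there is unchanged. Near the graph over $\mathcal B$,

$$\operatorname{div}_uH_2=-\kappa(n+2)|s|^2,\qquad \mathcal AH_2=-\kappa\big((\operatorname{tr}P)s+2Ps\big)+O(|s|^2).$$

By (17), the linear part of $\dot s=\gamma-D\varphi\,(b+\beta)$ therefore changes by

$$-\kappa e^{-S}\big[(n+2-\operatorname{tr}P)I+2(n+1)P\big]s.$$

The matrix in brackets is at least $I$. Since $\mathcal B$ is compact, a sufficiently large $\kappa$ gives any prescribed attraction rate. The change in $\rho$ is $O(\kappa\epsilon^2)$, so a small $\epsilon$ preserves positivity. $\square$
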